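# How Much Distrust Does Machine-Learned Trust Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Spiegler's (2025) trust game, players forecast each other with a clustering algorithm that pays a penalty $c$ per cluster. The algorithm drops threats that are carried out too rarely, so cooperation requires some defection. I ask how much. Let the $n$ possible costs of cooperation be independent draws from a continuous, positive density $f$ on a compact subinterval of $(0,1)$, and let $n\to\infty$. If $n^{-4}\ll c\ll n^{-3}$, the lowest defection rate in strong machine-learning equilibrium is asymptotically $2cn^3\int f^3$. If $n^{-7}\ll c\ll n^{-4}$, it is of order $c^{2/3}n^{5/3}$, with explicit constants on either side of $c=n^{-5}$. Among equilibria whose beliefs are monotone in the cost, it is asymptotically an explicit multiple of $\sqrt{cn^3}$ throughout $n^{-7}\ll c\ll n^{-3}$. In this range, monotone beliefs multiply the loss by an unbounded factor.

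## 1 Introduction

In an efficient equilibrium of a repeated game, threats need never be carried out. This changes when players obtain their forecasts from an algorithm that is trained on past play and favors simple models. Such an algorithm keeps a threat in its model only if the threat appears often enough in the data.

Spiegler (2025) formalizes this idea in an overlapping-generations trust game with $n$ payoff states. His general results are impossibility theorems: they limit the number of states that can display some cooperation, or perfect cooperation. They do not measure what is lost when cooperation is possible in every state. This paper does so. *What is the least amount of defection that keeps all the necessary threats in the algorithm's model?*

The problem cannot be solved state by state. Similar costs of cooperation call for similar punishments, which the algorithm is inclined to merge. Threats therefore compete for room. Moreover, the severity of a threat and the frequency with which it is exercised are tied together in equilibrium.

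*Preview of model and results*

I keep Spiegler's game and his notion of strong machine-learning (ML) equilibrium. The costs are drawn from a density $f$ as in the abstract, and the penalty $c$ falls as $n$ grows. There are three results.

First, when $n^{-4}\ll c\ll n^{-3}$, the lowest defection rate is asymptotically $2cn^3\int f^3$. In all asymptotically optimal equilibria, states with costs near $\theta$ defect with average frequency $2cn^3f(\theta)^2$. Trust is thus lowest where costs are most common, whether those costs are high or low.

Second, when $n^{-7}\ll c\ll n^{-4}$, the loss comes from pairs of states whose costs happen to be very close. It is of order $c^{2/3}n^{5/3}$. The leading constant falls by about a third as $c$ passes below the scale $n^{-5}$, because it becomes feasible for these pairs to share their threats.

Third, suppose the forecast must be easy to interpret, in that predicted cooperation weakly decreases with its cost. When $n^{-7}\ll c\ll n^{-3}$, the lowest defection rate is then asymptotically an explicit multiple of $\sqrt{cn^3}$. In the range of the first result, monotonicity turns a small loss into one of the order of its square root.

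The lower bounds allow beliefs to be wrong, whereas the equilibria that attain them have correct beliefs. To leading order, then, misperception does not help.

*Related literature*

The closest work is Spiegler (2025). He studies the maximal cooperation rate for $n=1$ and, under parameter restrictions, for $n=2$. For generic costs, he rules out cooperation in $m$ states when $2cm^3>1$. Hence the defection rate tends to one when $cn^3\to\infty$. I study the opposite case, $cn^3\to0$. I use three of his observations: the merging inequality, the indifference condition, and the fact that cooperating states form a forest on the algorithm's clusters. He also introduces monotone beliefs, and shows that they obstruct cooperation when some cost is near one. Here costs are bounded away from one.

The solution concept builds on Jehiel (2005) and on the endogenous categories of Mohlin (2014) and Jehiel and Weber (2024). The idea that simplicity forces threats to be exercised goes back to Rubinstein (1986) and Abreu and Rubinstein (1988). Spiegler (2005) develops it for beliefs.

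On the technical side, penalized clustering on the line is well understood for given data (Fisher (1958), Grønlund et al. (2017)). Ackerman et al. (2012) show that large enough weights make $k$-means separate prescribed points. My problem asks for the least such weight, when locations and weights are jointly determined by incentives. The first result resembles the quantization formula of Panter and Dite (1951), and its construction uses Lindley's (1952) queueing recursion.

## 2 A Model

The game and the solution concept are Spiegler's. A state $\theta$ is drawn uniformly from $\Theta=\{\theta_1<\dots<\theta_n\}\subset(0,1)$ and publicly observed. Player $t=1,2,\dots$ sees his predecessor's action $h\in\{0,1\}$, chooses $a_t\in\{0,1\}$, and earns $a_{t+1}-\theta a_t$. Action $1$ is cooperation. A pair $(\theta,h)$ is a *contingency*, and I call $(\theta,0)$ the *threat* of state $\theta$.

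All players cooperate with probability $\sigma(\theta,h)$. The long-run distribution over contingencies is
$$p_\sigma(\theta,0)=\frac{1-\sigma(\theta,1)}{n\,[\,\sigma(\theta,0)+1-\sigma(\theta,1)\,]},\qquad p_\sigma(\theta,1)=\frac1n-p_\sigma(\theta,0).$$
Both equal $1/(2n)$ if the denominator vanishes. Given a partition $\Pi$ of the contingencies, the prediction $\hat\sigma(\theta,h)$ is the $p_\sigma$-average of $\sigma$ over the cell containing $(\theta,h)$. Let
$$V_{c,\sigma}(\Pi)=c\,|\Pi|+\sum_{\theta,h}p_\sigma(\theta,h)\,[\hat\sigma(\theta,h)-\sigma(\theta,h)]^2 .$$

**Definition 1.** The pair $(\sigma,\Pi)$ is a *strong ML equilibrium* (SMLEQ) if:

1. $\Pi$ minimizes $V_{c,\sigma}$ among all partitions;
2. every contingency $(\theta,h)$ lies in a cell whose prediction is nearest to $\sigma(\theta,h)$;
3. every action that $\sigma$ uses in state $\theta$ maximizes $\hat\sigma(\theta,a)-\theta a$.

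The *defection rate* is $\delta=\sum_\theta p_\sigma(\theta,0)$. Let $D=D(c,\Theta)$ be its infimum over SMLEQ. Universal defection is always an SMLEQ, so $D$ is well defined.

*Necessary and sufficient conditions*

It is convenient to multiply probabilities by $n$ and call the results *weights*. The penalty then becomes $\gamma=cn$. The *depth* of a cell is one minus its prediction. For state $i$, write
$$d_i=np_\sigma(\theta_i,0),\qquad e_i=1-\hat\sigma(\theta_i,1),\qquad z_i=1-\hat\sigma(\theta_i,0).$$
Thus $d_i$ is the frequency of defection in state $i$, and $\sum_i d_i=n\delta$. The number $z_i$ is the depth of the threat. I call $e_i$ the *suspicion* in state $i$: it is the predicted probability that cooperation is met by defection.

**Lemma 1.** *Every SMLEQ has the following properties.*

*(a) All cells have positive weight. Two cells with weights $m,m'$ and depths $y,y'$ satisfy*
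$$(y-y')^2\ \ge\ \gamma\left(\frac1m+\frac1{m'}\right).\tag{1}$$

*(b) If $d_i<1$, then $z_i=\theta_i+e_i$ and $|e_i-(1-\theta_i)d_i|\le\sqrt{2\gamma}$. If $d_i=1$, then $z_i\ge1-\sqrt\gamma$.*

*(c) For each state with $d_i<1$, join the cells of its two contingencies by an edge. If the costs are linearly independent over $\mathbb Q$, this graph is a forest.*

*(d) Any $k+1$ cells whose depths lie in an interval of length $L$ have total weight at least $2\gamma k^3/L^2$.*

*(e) At most $1+(4Ln\delta/\gamma)^{1/3}$ cells have depth at most $L$.*

Parts (a) and (c), and the identity $z_i=\theta_i+e_i$, are due to Spiegler. The next lemma says that when beliefs are correct, it suffices to check (1) for neighboring cells.

**Lemma 2.** *Choose $e_i\in(0,1-\theta_i)$, and set $\sigma(\theta_i,1)=1-e_i$ and $\sigma(\theta_i,0)=1-\theta_i-e_i$. Let $\Pi$ consist of the level sets of $\sigma$. Then $d_i=e_i/(1-\theta_i)$, and $(\sigma,\Pi)$ is an SMLEQ if and only if (1) holds for every two cells that are adjacent in depth.*

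Suspicion therefore has two effects. Raising $e_i$ makes the threat more frequent, and it also makes the threat deeper.

*Discussion*

Condition 2 matters. Without it, a threat that is never exercised could be placed in any cell, and could deter without appearing in the data. For contingencies of positive probability, condition 2 follows from condition 1 (Jehiel and Weber (2024), Spiegler (2025)). All the equilibria I construct have full support, so the results also hold if condition 2 is replaced by full support of $p_\sigma$.

## 3 Examples

Write $\Delta_i=\theta_{i+1}-\theta_i$.

### 3.1 Example I: Common Suspicion

Let $\Delta_*=\min\{\theta_1,\Delta_1,\dots,\Delta_{n-1}\}$. Give every state the suspicion $e=2\gamma/\Delta_*^2$, and suppose $e\le(1-\theta_n)/2$. All cells have weight at least $e$ and are at least $\Delta_*$ apart. Lemma 2 gives
$$D\le\frac{2cn}{(1-\theta_n)\Delta_*^2}.$$
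So $D\to0$ as $c\to0$ for every fixed $\Theta$. For evenly spaced costs in a fixed compact subinterval of $(0,1)$, the bound is of order $cn^3$. For random costs, $\Delta_*$ is of order $n^{-2}$, and the bound deteriorates to order $cn^5$. Doing better requires suspicion to vary across states.

### 3.2 Example II: Two Nearby Costs

Let $n=2$, fix $\theta_1$, and let $\Delta=\Delta_1$ and $\gamma$ be small. Lemma 2 offers three ways to maintain both threats.

- *Exercise them more often.* If $\gamma/\Delta^2$ is small, a common suspicion level works, with $d_1+d_2\approx4\gamma/\Delta^2$.
- *Move them apart.* The levels $e_1=\gamma^{1/3}$ and $e_2=3\gamma^{1/3}$ work however small $\Delta$ is. Then $d_1+d_2$ is of order $\gamma^{1/3}$.
- *Make them coincide.* If $\Delta\ge2\sqrt\gamma$, take $e_2=2\sqrt\gamma$ and $e_1=e_2+\Delta$. The threats share a cell, and $d_1+d_2$ is of order $\Delta$.

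The three losses are comparable when $\Delta$ is of order $\gamma^{1/3}$. In the last construction, players are more suspicious in the state where cooperation is cheaper.

## 4 General Results

From now on, $\Theta$ consists of $n$ independent draws from a density $f$. The density is continuous and strictly positive on $[\underline\theta,\bar\theta]\subset(0,1)$, and zero elsewhere. The penalty $c$ depends on $n$, and $X\sim Y$ means that $X/Y\to1$ in probability as $n\to\infty$.

**Proposition 1.** *Suppose $cn^3\to0$ and $cn^4\to\infty$. Then*
$$D\sim2cn^3\int f(\theta)^3\,d\theta .$$
*Moreover, along any sequence of SMLEQ with $\delta\sim D$, every interval $I\subseteq[\underline\theta,\bar\theta]$ of positive length satisfies $\sum_{\theta\in\Theta\cap I}p_\sigma(\theta,0)\sim2cn^3\int_If^3$.*

To see where the formula comes from, note that about $nf(\theta)$ threats per unit length must be accommodated near depth $\theta$. The cheapest arrangement spaces them evenly. By (1), each then needs probability $2cn^2f(\theta)^2$, and summing over states gives the result.

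The lower bound shows that this crowding cannot be escaped by sharing cells or by sacrificing a few states. For the upper bound, the threats are lined up like customers in a queue, and each state's waiting time is added to its suspicion. The average wait is of order $1/n$, which is negligible exactly when $cn^4\to\infty$.

For smaller penalties, it is cheaper to treat close pairs individually. Define
$$\psi(t)=\min\left\{u+v:\ u,v>0,\ \ (t+v-u)^2\ge\frac1u+\frac1v\right\}.$$
After rescaling, $\psi(t)$ is the loss from the best combination of the first two methods in Example II, for costs that are $t$ apart. The loss from the third method is $t$. Let
$$K_1=\int_0^\infty\psi(t)\,dt\approx5.22,\qquad K_2=\int_0^\infty\min\{t,\psi(t)\}\,dt\approx3.56 .$$

**Proposition 2.** *Suppose $cn^4\to0$ and $cn^7\to\infty$, and put*
$$B_n=c^{2/3}n^{5/3}\int\frac{f(\theta)^2}{(1-\theta)^{1/3}}\,d\theta .$$
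*Then $K_2-o_p(1)\le D/B_n\le K_1+o_p(1)$. If $cn^5\to\infty$, then $D\sim K_1B_n$. If $cn^5\to0$, then $D\sim K_2B_n$.*

The constant changes because of a second kind of crowding. By the forest property, each shared threat requires an additional suspicion level. These levels must also be kept apart, and they must all be close to zero. When $cn^5\to0$, there is room for as many as are needed. When $cn^5\to\infty$, there is room only for a vanishing fraction of them.

## 5 A Variation: Monotone Beliefs

In the equilibria constructed for Section 4, suspicion rises and falls irregularly with the cost of cooperation. A user who must justify the forecast may want it to be monotone. Let $D^{\rm mon}$ be the infimum of $\delta$ over those SMLEQ in which $\hat\sigma(\theta,0)$ and $\hat\sigma(\theta,1)$ are weakly decreasing in $\theta$.

This restricts only the equilibrium partition, an alternative that Spiegler mentions at the end of his Section 5.1. His main definition also restricts rival partitions and omits condition 2. My construction is an equilibrium in that sense too, but I claim the lower bound only for $D^{\rm mon}$.

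**Proposition 3.** *Suppose $cn^3\to0$ and $cn^7\to\infty$. Then*
$$D^{\rm mon}\sim\sqrt{cn^3}\int\frac{f(\theta)\,U(\theta)}{1-\theta}\,d\theta,\qquad\text{where}\quad U(\theta)=\left(2\int_{\underline\theta}^{\theta}(1-t)f(t)^2\,dt\right)^{1/2}.$$

Without monotonicity, the suspicion that separates two nearby threats can subside immediately afterwards. With monotonicity, it is inherited by every state with a higher cost. Higher suspicion also makes threats more frequent, which reduces the need for further increases. The two forces balance along the solution of $U'=(1-\theta)f^2/U$.

**Corollary 1.** *If $cn^3\to0$ and $cn^7\to\infty$, then $D^{\rm mon}/D\to\infty$ in probability. If also $cn^4\to\infty$, then $D^{\rm mon}/\sqrt D$ converges in probability to a positive constant.*

For example, let costs be uniform on $[\frac14,\frac34]$. In the range of Proposition 1, the leading terms are $8cn^3$ and approximately $2.46\sqrt{cn^3}$. At $cn^3=10^{-4}$, these equal $0.08\%$ and about $2.5\%$.

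## 6 Conclusion

When beliefs are learned by an algorithm that favors simplicity, some defection is needed as training data. In the ranges studied here, the least amount has an explicit form, and it is governed by the crowding of threats. Equilibria can relieve this crowding by varying suspicion from state to state, but monotone beliefs lose much of that freedom.

I have not determined the leading constant of $D$ when $cn^3$, $cn^4$ or $cn^5$ has a positive finite limit. Nor have I treated bounded $cn^7$, where close pairs are too few for a law of large numbers.

## Appendix: Proofs

Throughout, $\kappa=cn^3$ and $\rho=2\sqrt\gamma=2\sqrt\kappa/n$. "Error" means weighted squared prediction error, so that $nV_{c,\sigma}(\Pi)$ equals $\gamma|\Pi|$ plus the error.

### Lemma 1

(a) A cell of weight zero can be merged with another without changing the error. Merging two cells of positive weight saves $\gamma$ and raises the error by $\frac{mm'}{m+m'}(y-y')^2$.

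(b) Suppose a contingency has weight $w$ and residual $r=\hat\sigma-\sigma$. Isolating it costs at most $\gamma$ and lowers the error by at least $wr^2$. Hence $wr^2\le\gamma$. If $d_i=1$, then $\sigma(\theta_i,0)=0$, and so $z_i\ge1-\sqrt\gamma$.

Now let $d_i<1$. If $z_i-e_i<\theta_i$, players always defect in state $i$, contradicting $d_i<1$. If $z_i-e_i>\theta_i$, they always cooperate. Condition 2 then puts both contingencies in the shallowest cell, which is unique by (a). This gives $z_i=e_i$, again a contradiction. So $z_i=\theta_i+e_i$.

Stationarity gives
$$d_i=(1-d_i)\,[1-\sigma(\theta_i,1)]+d_i\,[1-\sigma(\theta_i,0)].\tag{2}$$
With $r_h$ the residual at $(\theta_i,h)$, this becomes $(1-\theta_i)d_i-e_i=(1-d_i)r_1+d_ir_0$. The right side is at most $\sqrt\gamma(\sqrt{1-d_i}+\sqrt{d_i})\le\sqrt{2\gamma}$ in absolute value.

(c) Depth changes by $\pm\theta_i$ along the edge of state $i$. A cycle would give a vanishing signed sum of distinct costs.

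(d) Order the cells by depth. By (1), consecutive cells at distance $g_j$ satisfy $m_j+m_{j+1}\ge4\gamma/g_j^2$. By convexity, $\sum_{j=1}^kg_j^{-2}\ge k^3/L^2$. Summing counts each weight at most twice.

(e) Let the depths be $y_1<\dots<y_J\le L$. By (1),
$$m_{j+1}y_{j+1}\ge\frac{\gamma y_{j+1}}{(y_{j+1}-y_j)^2}\ge\frac{\gamma}{4(\sqrt{y_{j+1}}-\sqrt{y_j})^2}.$$
Convexity gives $\sum_jm_jy_j\ge\gamma(J-1)^3/(4L)$. By (2), weight times depth, summed over all cells, equals $n\delta$. ∎

### Lemma 2

Beliefs are correct and players are indifferent, so conditions 2 and 3 hold. The formula for $d_i$ is immediate, and necessity is Lemma 1(a).

For sufficiency, take $j$ consecutive cells, with depths $y_1<\dots<y_j$, and any $\mu\in\mathbb R$. I claim that
$$\sum_{r=1}^jm_r(y_r-\mu)^2\ge(j-1)\gamma.\tag{3}$$
Consider the pair $(r,r+1)$. If $y_{r+1}\le\mu$, term $r$ is at least $\gamma$ by (1). If $y_r\ge\mu$, term $r+1$ is. Otherwise the two terms sum to at least $\frac{m_rm_{r+1}}{m_r+m_{r+1}}(y_{r+1}-y_r)^2\ge\gamma$. Term $r$ is used for $(r,r+1)$ only if $y_r<\mu$, and for $(r-1,r)$ only if $y_r>\mu$. No term is used twice, which proves (3).

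Now take a rival partition with $k$ cells. Hold its predictions fixed, and reassign each contingency to the nearest one, breaking ties toward smaller depth. This does not raise the error, and it divides the cells of $\Pi$ into at most $k$ consecutive runs. By (3), the rival's error is at least $(|\Pi|-k)\gamma$. Since $\Pi$ has zero error, it is optimal. ∎

### Preliminaries

**Lemma 3.** *There is $\varepsilon_0>0$, depending only on $\underline\theta$ and $\bar\theta$, such that the pair in Lemma 2 is an SMLEQ whenever: (i) $\rho\le e_i\le\varepsilon_0$ for all $i$; (ii) any two $e_i$ are equal or at least $\rho$ apart; and (iii) adjacent threat cells satisfy (1).*

*Proof.* For small $\varepsilon_0$ we have $d_i\le\frac12$. The cells of the contingencies $(\theta_i,1)$ then have weight at least $\frac12$, so (ii) gives (1) among them. They are shallower than every threat cell by at least $\underline\theta-\varepsilon_0$. Across this gap, the right side of (1) is at most $\gamma(2+1/\rho)\le\varepsilon_0$. It suffices to take $\varepsilon_0\le(\underline\theta-\varepsilon_0)^2$. □

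Let $F$ be the distribution function of $f$. I use the standard representation of order statistics (Pyke (1965)):
$$F(\theta_i)=\frac{E_0+\dots+E_{i-1}}{E_0+\dots+E_n},$$
where the $E_j$ are independent exponentials with mean one. Put $q_i=F^{-1}(i/n)$. The law of large numbers and the mean value theorem give, uniformly in $i$,
$$\theta_i=q_i+o_p(1),\qquad\Delta_i=(1+o_p(1))\frac{E_i}{nf(q_i)}.\tag{4}$$

**Lemma 4.** *Let $s=s_n$ satisfy $ns\to0$ and $n^2s\to\infty$. If $\varphi$ is bounded and Riemann integrable, with bounded support in $[\underline\theta,\bar\theta]\times[0,\infty)$, then in probability*
$$\frac1{n^2s}\sum_{i<n}\varphi(\theta_i,\Delta_i/s)\to\iint f(\theta)^2\varphi(\theta,t)\,dt\,d\theta .$$

*Proof.* Fix an interval $I$ and $t>0$. The number of indices with $q_i\in I$ and $E_i\le nstf(q_i)$ is a sum of independent indicators. Its mean is $(1+o(1))n^2st\int_If^2$, which diverges. Chebyshev's inequality and (4) prove the claim for the indicator of $I\times[0,t]$, by sandwiching it between slightly smaller and larger rectangles. Approximate a general $\varphi$ from above and below by step functions. □

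Below, estimates that involve $\Theta$ are understood in probability. In the lower bounds, they are uniform over the equilibria considered. Lemma 1(c) applies almost surely.

### Proposition 1

**Step 1:** *Fix $C$ and an interval $I$. Every SMLEQ with $\delta\le C\kappa$ satisfies*
$$\frac1n\sum_{\theta_i\in I}d_i\ge2\kappa\left(\int_If^3-o(1)\right).$$

Call a state *heavy* if $d_i>\sqrt\kappa$, and *light* otherwise. There are at most $Cn\sqrt\kappa=o(n)$ heavy states. By Lemma 1(b), light states satisfy $z_i=\theta_i+e_i$ and $e_i\le L:=\sqrt\kappa+\sqrt{2\gamma}\to0$. By Lemma 1(e), at most $1+n(4CL)^{1/3}=o(n)$ cells have depth at most $L$.

Take a subinterval $[u,v)$ of $I$, and put $P=F(v)-F(u)$. There are $nP-o(n)$ light states with costs in $[u+L,v-L)$. Their edges form a forest, so they touch at least that many cells. Each of these cells has depth either at most $L$ or in $[u+L,v)$.

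Discard the cells of the first kind, and those that contain a contingency of a heavy state. At least $nP-o(n)$ cells remain. They contain only threats of light states, and these states have costs in $[u,v)$. Lemma 1(d) yields
$$\frac1n\sum_{\theta_i\in[u,v)}d_i\ge2\kappa\left(\frac{P^3}{(v-u)^2}-o(1)\right).$$
Sum over a partition of $I$, and let its mesh tend to zero. □

**Step 2:** *Whenever $\kappa\to0$, for each $\eta\in(0,1)$,*
$$D\le2(1+2\eta)^3\kappa\int f^3+O(1/n).$$

Choose a Lipschitz function $g$ on $\mathbb R$, bounded and bounded away from zero, with $(1+\eta)f\le g\le(1+2\eta)f$ on $[\underline\theta,\bar\theta]$. Let $\Phi$ be a primitive of $g$. Define $y_1=\theta_1$ and
$$\Phi(y_{i+1})=\max\{\Phi(\theta_{i+1}),\ \Phi(y_i)+1/n\}.$$
The numbers $Q_i=n[\Phi(y_i)-\Phi(\theta_i)]$ satisfy
$$Q_{i+1}=\big(Q_i+1-n[\Phi(\theta_{i+1})-\Phi(\theta_i)]\big)^+.$$
With probability tending to one, $n[\Phi(\theta_{i+1})-\Phi(\theta_i)]\ge(1+\eta/2)E_i$ for all $i$. In that event,
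$$Q_i\le Q_i^*:=\max_{1\le j\le i}\sum_{k=j}^{i-1}X_k,\qquad X_k=1-(1+\eta/2)E_k.$$
The $X_k$ are bounded above and have negative mean, so $r=\mathbb E\exp(\lambda X_k)<1$ for some $\lambda>0$. Hence $\mathbb E\exp(\lambda Q_i^*)\le1/(1-r)$. It follows that $\sum_i(y_i-\theta_i)=O(1)$ and $\max_i(y_i-\theta_i)=O(n^{-1}\log n)$.

Let $\chi(y)=2(1+\eta)\kappa(1-y)g(y)^2$. Define $e_i$ by rounding $y_i-\theta_i+\chi(y_i)$ up to a multiple of $\rho$. Conditions (i) and (ii) of Lemma 3 hold. The function $\chi$ is $O(\kappa)$-Lipschitz on $[0,1]$, and $\rho=o(1/n)$. Therefore, uniformly in $i$,
$$z_{i+1}-z_i\ge\frac{1-o(1)}{ng(\theta_i)},\qquad \min\{d_i,d_{i+1}\}\ge2(1+\eta-o(1))\,\kappa\,g(\theta_i)^2.$$
Since $\gamma=\kappa/n^2$, these inequalities imply (1). We thus have an SMLEQ, and
$$\delta=\frac1n\sum_i\frac{e_i}{1-\theta_i}\le2(1+\eta+o(1))\,\kappa\int g^2f+O(1/n).\quad\square$$

**Step 3:** *Completing the proof.* If $cn^4\to\infty$, then $1/n=o(\kappa)$, and Steps 1 and 2 give the formula for $D$. For the second claim, apply Step 1 to $I$ and to the components of its complement. The lower bounds add up to the total, so each is asymptotically tight. ∎

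### Proposition 2

Put $\ell=\gamma^{1/3}$, $x=n\ell$ and $N=n^2\ell$. The assumptions say that $x\to0$ and $N\to\infty$. Note that $N^2\ell=cn^5$ and $nB_n=N\ell\int f^2(1-\theta)^{-1/3}$. For a pair $(i,i+1)$, write $\beta=1-\theta_i$ and $t_i=\Delta_i/(\ell\beta^{1/3})$.

**Step 1:** *Properties of $\psi$.*

The minimum is attained, because bounded feasible pairs stay away from the axes. Exchanging $u$ and $v$ shows that $\psi$ is even, and that for $t\ge0$ some minimizer has $v\ge u$. Hence $\psi$ is weakly decreasing on $[0,\infty)$. The choices $(u,v)=(\frac12,\frac52)$ and $u=v=2/t^2$ give $\psi(t)\le\min\{3,4/t^2\}$. So $K_1$ and $K_2$ are finite.

To evaluate them, put $\tau=u+v$ and $v-u=q\tau$ with $q\in[0,1)$. The constraint becomes $t\ge2[\tau(1-q^2)]^{-1/2}-q\tau$. Minimizing this convex function of $q$ parametrizes the graph of $\psi$:
$$\psi=\frac{(2q)^{2/3}}{1-q^2},\qquad t=\frac{1-2q^2}{q}\,\psi,\qquad0<q\le2^{-1/2}.$$
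Here $\psi=t$ at $q=\frac12$. Integrating by parts and expanding in powers of $q$ gives
$$K_1=3\cdot2^{1/6}\sum_{k\ge0}\frac{3k+1}{6k+1}2^{-k},\qquad K_2=3\sum_{k\ge0}\frac{3k+1}{6k+1}4^{-k}.\quad\square$$

**Step 2:** *The lower bounds.*

Fix $C,R,\eta>0$, and take an SMLEQ with $n\delta\le CN\ell$. Let $\omega\to\infty$ slowly enough that $\omega x\to0$. If $cn^5\to\infty$, also require $\omega=o(cn^5)$. Now call a state *heavy* if $d_i>\omega\ell$, and *light* otherwise. There are at most $CN/\omega=o(N)$ heavy states. Light states satisfy $z_i=\theta_i+e_i$ and $e_i\le L:=2\omega\ell\to0$.

Consider the pairs $(i,i+1)$ with $2\le i\le n-2$ and $\Delta_i\le R\ell$. Discard those for which $\Delta_{i-1}\le L$ or $\Delta_{i+1}\le L$. By (4), this removes $O(N\omega x)=o(N)$ pairs, and the rest are disjoint. Next, discard the pairs with a heavy member.

The threat cells of a remaining pair contain no contingency of any other light state, because the depths differ. In particular, different pairs have different threat cells. Finally, discard the pairs whose threat cells contain a contingency of a heavy state. In all, only $o(N)$ pairs have been removed.

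For a surviving pair, put $u=\beta^{2/3}d_i/\ell$ and $v=\beta^{2/3}d_{i+1}/\ell$. There are two cases.

*The threats are separate.* Then both cells are singletons. Since $\sqrt\gamma$ and $\Delta_id_{i+1}$ are $o(\ell)$, Lemma 1(b) gives
$$z_{i+1}-z_i=\ell\beta^{1/3}\,(t_i+v-u+o(1)).$$
Inequality (1) becomes $(t_i+o(1)+v-u)^2\ge1/u+1/v$. Hence $u+v\ge\psi(t_i+\eta)$.

*The threats share a cell.* Then $e_i=e_{i+1}+\Delta_i\ge\Delta_i$, and Lemma 1(b) gives $u\ge t_i-o(1)$.

Summing over pairs,
$$n\delta\ge\ell\sum_{i:\,\Delta_i\le R\ell}(1-\theta_i)^{-2/3}\min\{t_i,\psi(t_i+\eta)\}-o(N\ell).\tag{5}$$
Apply Lemma 4 with $s=\ell$, and let $R\to\infty$ and $\eta\to0$. This gives $\delta\ge(K_2-o(1))B_n$.

Suppose now that $cn^5\to\infty$. Let $S$ be the number of surviving pairs that share a cell, and $J$ the number of cells of depth at most $L$. These pairs supply $2S$ edges of a forest on at most $S+J$ vertices. By Lemma 1(e),
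$$S\le J\le1+N\left(\frac{8C\omega}{cn^5}\right)^{1/3}=o(N).$$
We may therefore replace the minimum in (5) by $\psi(t_i+\eta)$, which gives $\delta\ge(K_1-o(1))B_n$. Since $C$ is arbitrary, both bounds apply to $D$. □

**Step 3:** *Provisional suspicion levels.*

Fix $R\ge10$. Let $y_1=\theta_1$ and $y_{i+1}=\max\{\theta_{i+1},y_i+R\ell\}$. Divide the states into consecutive *blocks*, starting a new block whenever $y_i=\theta_i$. Put $G_i=y_{i+1}-y_i\ge R\ell$, with $G_0=G_n=\infty$, and
$$b_i=\frac{8\gamma}{\min\{G_{i-1},G_i\}^2}\ \le\ b:=\frac{8\ell}{R^2}.$$

For a state outside the blocks of size two, set $e_i=y_i-\theta_i+b_i$. A block $\{i,i+1\}$ is treated in one of two ways.

- *Separation:* $e_i=b+\ell\beta^{1/3}u$ and $e_{i+1}=2b+\ell\beta^{1/3}v$, where $v\ge u$ attain $\psi(t_i)$.
- *Sharing:* $e_i=b+\Delta_i$ and $e_{i+1}=b$.

To obtain the constant $K=K_1$, always separate. To obtain $K=K_2$ when $cn^5\to0$, share exactly when $t_i<\psi(t_i)$ and $\Delta_i\ge\rho$. I now bound $\sum_ie_i/(1-\theta_i)$. In the terms $O(RN)$ and $O(N\ell/R)$, the implied constants do not depend on $R$.

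By Lemma 4, there are $O(RN)$ blocks of size two, and only $o(N)$ of them have $\Delta_i<\rho$. The same lemma bounds their total contribution by $(K+o(1))nB_n+O(N\ell/R)$.

Next, let $\lambda=2Rx\max f\to0$. By (4), a block of size $k$ starting at $i$ requires $E_i+\dots+E_{i+k-2}\le(k-1)\lambda$. This event has probability at most
$$\frac{((k-1)\lambda)^{k-1}}{(k-1)!}\le(3\lambda)^{k-1}.$$
The sum of the squared sizes of all blocks with $k\ge3$ is therefore $O(n\lambda^2)=o(N)$. Since $y_i-\theta_i\le kR\ell$ within such a block, these displacements sum to $o(N\ell)$.

Finally, $\sum_ib_i\le16\gamma\sum_iG_i^{-2}$. There are $O(RN)$ indices with $y_i>\theta_i$, and they contribute $O(N\ell/R)$. For the others, $G_i=\max\{\Delta_i,R\ell\}$. The variable $E_i/(2n\max f)$ has a density of order at most $n$. So by (4) and Markov's inequality, these indices contribute $\gamma\cdot O(n^2/(R\ell))=O(N\ell/R)$. Altogether,
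$$\sum_i\frac{e_i}{1-\theta_i}\le(K+o(1))\,nB_n+O(N\ell/R).\tag{6}$$
□

**Step 4:** *Conditions (i) and (ii) of Lemma 3 can be met by raising each $e_i$ by $o(\ell)$, and their sum by $o(N\ell)$.*

Without sharing, round every $e_i$ up to a multiple of $\rho$. This suffices because $\rho=o(\ell)$ and $n\rho=2N\ell/\sqrt N$.

With sharing, let $S=O(N)$ be the number of shared blocks. Then $S\rho=o(\ell)$, since $N\rho/\ell=2\sqrt{cn^5}\to0$. Take these blocks one at a time. Raise both levels of a block by the same amount, so that each is at least $\rho$ from all levels placed earlier. The forbidden increments have measure at most $8S\rho$, so an increment of at most $9S\rho$ works.

Now raise every other $e_i$ to the first multiple of $\rho$ that is at least $\rho$ from these $2S$ levels. The increase is at most $(4S+1)\rho=o(\ell)$. It exceeds $\rho$ only if the provisional level was at least $b-2\rho$. By (6), this is the case for $O(N)$ states. The total increase is thus $o(N\ell)$.

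In both cases, every level is at least $\rho$, and $\max_ie_i=O(N\ell)=O(x^2)\to0$. □

**Step 5:** *Completing the proof.*

It remains to check (1) for adjacent threat cells. Every state has $z_i\le y_i+4\ell$. Every state other than the second member of a block of size two has $z_i\ge y_i$.

Suppose $\{i,i+1\}$ is not a block. Then $z_{i+1}-z_i\ge G_i-4\ell\ge G_i/2$, and both cells have weight at least $8\gamma/G_i^2$. So (1) holds.

In a shared block, the two threats form one cell. In a separated block, the extra $b$ in $e_{i+1}$ absorbs the adjustment of Step 4. Hence
$$z_{i+1}-z_i\ge\ell\beta^{1/3}(t_i+v-u),\qquad d_i\ge\ell\beta^{-2/3}u,\qquad d_{i+1}\ge\ell\beta^{-2/3}v,$$
and (1) follows from the definition of $\psi$.

Lemma 3 now gives an SMLEQ that satisfies (6). Let $R\to\infty$. ∎

### Proposition 3

Monotonicity means that $e_i$ and $z_i$ are weakly increasing in $i$. Put $s=\kappa^{1/4}/n$. Then $ns\to0$, $n^2s\to\infty$, $\gamma=s^2\sqrt\kappa$ and $\rho=o(s)$. For any interval $I$ and continuous positive function $r$, Lemma 4 gives
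$$\frac1{\sqrt\kappa}\sum_{\theta_i\in I}\big(s\,r(\theta_i)-\Delta_i\big)^+\to\frac12\int_If^2r^2.\tag{7}$$
The left side is monotone in the right endpoint of $I$, and the limit is continuous in it. So convergence is uniform in that endpoint. For the same reason, it is uniform over constant functions $r$ in a compact range.

**Step 1:** *The upper bound.*

Fix $\eta>0$. Let $W=\sqrt{\eta^2+U^2}$ and $r(\theta)^2=2(1-\theta)/W(\theta)$. Then $W(\underline\theta)=\eta$ and $W'=\frac12f^2r^2$. Define $e_i$ by rounding
$$2\eta\sqrt\kappa+\sum_{j<i}\big(s\,r(\theta_j)-\Delta_j\big)^+$$
up to a multiple of $\rho$. Beliefs are monotone, and $z_{i+1}-z_i\ge s\,r(\theta_i)-\rho$.

By (7), $e_i=\sqrt\kappa\,(W(\theta_i)+\eta+o(1))$ uniformly in $i$. Therefore
$$\gamma\left(\frac1{d_i}+\frac1{d_{i+1}}\right)=(1+o(1))\,s^2r(\theta_i)^2\,\frac{W(\theta_i)}{W(\theta_i)+\eta}.$$
The last fraction is bounded away from one, so (1) holds. Lemma 3 gives an SMLEQ with
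$$\frac{\delta}{\sqrt\kappa}\to\int\frac{f\,(W+\eta)}{1-\theta}.$$
Let $\eta\to0$. □

**Step 2:** *Fix $C$ and $\theta^*<\bar\theta$, and take a monotone SMLEQ with $\delta\le C\sqrt\kappa$. For every $i$ with $\theta_i<\theta^*$, states $i$ and $i+1$ have $d<1$ and $e=O(\sqrt\kappa)$. For all but $O(n\sqrt\kappa)$ such $i$, their threats are in singleton cells.*

A positive fraction of states have costs above $(\theta^*+\bar\theta)/2$. One of them, say $k$, has $d_k=O(\sqrt\kappa)$. By Lemma 1(b), $e_k=O(\sqrt\kappa)$ and $z_k\le\bar\theta+o(1)$.

For $i\le k$, monotonicity gives $e_i\le e_k$ and $z_i<1-\sqrt\gamma$. Hence $d_i<1$, and $z_i=\theta_i+e_i$ is strictly increasing over these states. Since $z_j\ge z_k$ for $j>k$, the cell of $(\theta_i,0)$ contains no other threat when $i<k$.

That cell can contain $(\theta_j,1)$ only if $e_j\ge\underline\theta$. By Lemma 1(b), this forces $d_j\ge\underline\theta/2$, which holds for $O(n\sqrt\kappa)$ states. Finally, (4) shows that $\theta_i<\theta^*$ implies $i+1<k$. □

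**Step 3:** *The lower bound.*

Take an equilibrium as in Step 2. Fix $\eta>0$ and a grid $\underline\theta=t_0<\dots<t_M=\theta^*$. Let $i(j)$ be the first state with cost at least $t_j$, and put $v_j=\eta+e_{i(j)}/\sqrt\kappa$. By Step 2, the $v_j$ lie in a fixed compact subset of $[\eta,\infty)$.

Suppose $\theta_i\in[t_{j-1},t_j)$. Then $e_i\le e_{i+1}\le\sqrt\kappa\,(v_j-\eta)$. Since $\sqrt\gamma=o(\sqrt\kappa)$ and $\theta_{i+1}\le t_j+o(1)$, Lemma 1(b) gives
$$\max\{d_i,d_{i+1}\}\le\frac{\sqrt\kappa\,v_j}{1-t_j}.$$
If both threats are in singleton cells, (1) and monotonicity imply
$$e_{i+1}-e_i\ge(s\,r_j-\Delta_i)^+,\qquad r_j^2=\frac{2(1-t_j)}{v_j}.$$
For the exceptional indices, the left side is nonnegative, and the right sides sum to $O(n\sqrt\kappa\,s)=o(\sqrt\kappa)$. Summing over $i$ and using (7),
$$v_j-v_{j-1}\ge\frac{A_j}{v_j}-o(1),\qquad A_j=(1-t_j)\int_{t_{j-1}}^{t_j}f^2.$$
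Squaring $0\le v_{j-1}\le v_j-A_j/v_j+o(1)$ gives
$$v_j^2-v_{j-1}^2\ge2A_j-A_j^2/\eta^2-o(1).$$

For a sufficiently fine grid, summation yields $v_j^2\ge U(t_j)^2-\eta^2$ for all $j$. Hence $v_j\ge U(t_j)-\eta$. By monotonicity and Lemma 1(b), every state with $\theta_i\in[t_j,t_{j+1})$ satisfies
$$d_i\ge\sqrt\kappa\;\frac{U(t_j)-3\eta}{1-\theta_i}.$$
Average over states. Then let the mesh tend to zero, $\eta\to0$ and $\theta^*\to\bar\theta$. Since $C$ is arbitrary, this matches the upper bound. ∎

### Corollary 1

By passing to subsequences, we may assume that $cn^4$ either is bounded away from zero or tends to zero. In the first case, Step 2 of Proposition 1 gives $D=O(\kappa)$. In the second, Proposition 2 gives $D=O(\kappa^{2/3}n^{-1/3})$. Both are $o(\sqrt\kappa)$, so Proposition 3 gives the first claim. The second follows from Propositions 1 and 3. ∎
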